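# Posterior convergence rates for a non-monotone transfer function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-linear latent variable model, the response is an unknown transfer function of a U(0,1) variable plus Gaussian noise. Existing theory describes how fast the posterior learns the density of the response. We ask how fast it learns the transfer function, which need not be monotone. Let the function be drawn from a Matérn or integrated Brownian prior of smoothness $\alpha\in\{3/2,5/2,\dots\}$, and suppose that it takes a given value at $K$ latent positions. When the noise is small, the posterior of the $K$ absolute slopes at these positions contracts at the rate
$$n^{-(\alpha-1)/(2\alpha-1)^{1+\lceil\log_2K\rceil}}.$$
There is no logarithmic factor, and no estimator is faster. The exponent thus drops each time $K$ passes a power of two. Consequently, the transfer function as a whole has no polynomial contraction rate.

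## 1. Introduction

The non-linear latent variable model (NL-LVM) of Kundu and Dunson (2014) generates a real response as
$$Y=\mu(\eta)+\sigma e,\qquad \eta\sim \mathrm U(0,1),\quad e\sim \mathrm N(0,1),$$
with a Gaussian process prior on the transfer function $\mu$. The response has density $\phi_\sigma*\nu_\mu$, where $\nu_\mu$ is the law of $\mu(\eta)$. Pati, Bhattacharya and Dunson (2011) initiated the study of posterior contraction rates for this density. Zhou et al. (2017) and Plummer et al. (2021) considered adaptation, and Kwon and Chae (2024) treated neural network transfer functions.

These Bayesian analyses place $\mu$ near a quantile function. The prior, however, is deliberately free of shape constraints, and its draws may pass through a level $y$ several times. If this happens at $x_1,\dots,x_K$, the density of $\nu_\mu$ at $y$ is
$$\frac1{|\mu'(x_1)|}+\dots+\frac1{|\mu'(x_K)|}. \tag{1.1}$$
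After normalization, the terms are the conditional probabilities of the $K$ latent positions given $\mu(\eta)=y$. We ask whether the posterior can separate these terms, and at what rate.

No guarantee can hold uniformly over a smoothness class, because $\mu$ and its increasing rearrangement generate the same data. Obstructions of this kind are surveyed by Hyvärinen, Khemakhem and Monti (2023). The question remains meaningful for a function drawn from the prior.

Related reconstruction problems have been studied with exact information. Warren and Yor (1998) describe the randomness left in a Brownian path given its local times. Pemantle et al. (2001) recover the range of a Brownian path in dimension at least three from its projected occupation measure. Colin de Verdière (2008) recovers the two branches of a potential well from two symmetric functions of them. In statistics, the nearest analogue is the estimation of a $K$-component mixing distribution, whose minimax rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018). We know of no earlier rate for the terms of (1.1) when $K\ge2$.

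This article determines the exact rate for every $K$. The information comes from the roughness of the density. Each branch contributes fluctuations whose size depends on its slope, so a quadratic variation reveals a second symmetric function of the slopes. That function is itself rough, and the operation can be repeated. Each round doubles the number of known symmetric functions and replaces the effective sample size by its $(2\alpha-1)$th root.

The proof has two parts. (i) We construct an iteration whose output has the same error structure as its input, so that it can be repeated any number of times. (ii) We show that no method improves on it, using a coupling of two prior draws that is corrected on about $\log_2K$ different scales.

Both parts have precedents. Quadratic variation is used as an additional observation in filtering (Crisan, Kouritzin and Xiong, 2009). Our first round is a form of volatility estimation under noise (Gloter and Jacod, 2001; Munk and Schmidt-Hieber, 2010), and we use the pre-averaging idea of Jacod et al. (2009). The second round resembles estimation of the volatility of volatility (Hoffmann, 2002; Li, Liu and Zhang, 2022). Forcing two diffusions together by a drift, at a cost given by Girsanov's theorem, is the method of Wang (2011) and Butkovsky, Kulik and Scheutzow (2020). What is new is the doubling structure and the matching bounds at every depth.

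Section 2 fixes notation, Section 3 specifies the model, and Section 4 states the main theorem. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats special cases and Section 8 discusses limitations. Two proofs are deferred to the Appendix.

## 2. Notations

Fix an integer $m\ge1$ and put
$$\alpha=m+\tfrac12,\qquad \rho=\alpha-1,\qquad q=2\alpha-1=2m.$$
For $K\ge1$ and $h>0$, let
$$j=j(K)=\lceil\log_2K\rceil,\qquad \epsilon_K(h)=h^{\rho/q^{j}}.$$
The $\mathrm N(0,\sigma^2)$ density is $\phi_\sigma$, and $\|\cdot\|_p$ is the Lebesgue $L_p$ norm. The *jet* of a $C^{m-1}$ function $u$ at $t$ is $(u(t),\dots,u^{(m-1)}(t))$. We write $X=O_*(a)$ if $(E|X|^p)^{1/p}\le C_pa$ for every finite $p$, uniformly in $n$ and in any grid index. Constants $C$ may change from line to line. Statistics may be randomized.

We use one inequality repeatedly in the lower bound. If $W$ is a Brownian motion and $\theta$ is progressively measurable, then
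$$\mathrm{KL}\Big(\mathrm{law}\big(W+\textstyle\int\theta\,dt\big)\,\Big\|\,\mathrm{law}(W)\Big)\le\tfrac12E\displaystyle\int|\theta|^2dt; \tag{2.1}$$
see Lehec (2013, Proposition 1).

Call a random variable *estimable* if some sequence of statistics converges to it in probability. Estimability is preserved by continuous maps and, by a diagonal argument, by limits in probability. Hence any Borel function of countably many estimable variables, with values in a separable metric space, is estimable.

## 3. The model and the prior

For a fixed $\tau>0$, let $\Pi_0$ be the law of
$$\mu(x)=\sum_{i=0}^m Z_i\frac{x^i}{i!}+\tau\int_0^x\frac{(x-z)^m}{m!}\,dB_z,\qquad x\in[0,1],$$
where the $Z_i$ are independent standard normal variables and $B$ is an independent Brownian motion.

**Assumption 3.1.** The prior $\Pi_\mu$ is absolutely continuous with respect to $\Pi_0$.

**Remark 3.1.** A stationary Matérn process of smoothness $m+1/2$ solves $(d/dx+A)^{m+1}\mu=\tau\dot B$. By Girsanov's theorem its law is equivalent to $\Pi_0$. This remains true if the process is centered at a $C^{m+1}$ function, such as a smooth parametric quantile function.

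We draw $\mu_0\sim\Pi_\mu$ and observe $Y_i=\mu_0(\eta_i)+\sigma_ne_i$ for $i\le n$. The joint law is $P$, and $\Pi_n$ denotes the posterior.

**Assumption 3.2.** The noise level $\sigma_n\ge0$ is known, and $\sigma_n\log n\to0$.

Small noise is the relevant regime when the NL-LVM is used for density estimation, where $\sigma$ acts as a bandwidth.

Fix $y\in\mathbb R$. By Sard's theorem almost every level is a regular value of $\mu$, and adding a constant to $\mu$ preserves the null sets of $\Pi_0$. Hence $y$ is almost surely a regular value different from $\mu(0)$ and $\mu(1)$. Let $K_y(\mu)$ be the number of solutions of $\mu(x)=y$, and let $V_y(\mu)$ list the values of $|\mu'|$ at these solutions in increasing order. Vectors of different lengths are at infinite distance.

## 4. The posterior convergence rate

### 4.1. Main theorem

For any fixed $\beta>0$, put
$$\underline h_n=\max\{n^{-1/q},\,n^{-\beta}\sigma_n\},\qquad \bar h_n=\max\{n^{-1/q},\,\sigma_n\log n\}.$$

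**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. Fix $y\in\mathbb R$ and $K\ge1$, and let $M_n\to\infty$. On the event $\{K_y(\mu_0)=K\}$,*
$$\Pi_n\Big(M_n^{-1}\epsilon_K(\underline h_n)\le|V_y(\mu)-V_y(\mu_0)|\le M_n\epsilon_K(\bar h_n)\Big)\to1$$
*in $P$-probability. Moreover, every estimator $\hat V_n$ satisfies*
$$P\Big(K_y(\mu_0)=K,\ |\hat V_n-V_y(\mu_0)|\le M_n^{-1}\epsilon_K(\underline h_n)\Big)\to0. \tag{4.1}$$

**Remark 4.1.** If $\sigma_n\le n^{-1/q}/\log n$, the two bounds coincide and the rate is exactly
$$n^{-(\alpha-1)/(2\alpha-1)^{1+\lceil\log_2K\rceil}}. \tag{4.2}$$
For larger noise they agree up to a factor $n^{o(1)}$, since $\beta$ is arbitrary. Noise can be added to noiseless data by simulation. Thus (4.2) is also a lower bound under any independent prior on $\sigma$, including an inverse-gamma prior.

### 4.2. The branches as diffusions

The proof uses the response level as the time variable. Let $J$ be a compact interval centered at $y$, and choose one of its two sides. Let $\mathcal E$ be the event that $\mu(0)$ lies outside $J$ on that side, $\mu(1)\notin J$, and $\mu^{-1}(J)$ consists of $K$ disjoint intervals on which $\mu'\ne0$. Countably many such events cover $\{K_y=K\}$ almost surely.

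On $\mathcal E$, let $x_1<\dots<x_K$ be the inverse branches of $\mu$ over $J$, and define
$$u_i(t)=\frac{|\mu'(x_i(t))|^\alpha}{\alpha\tau},\qquad S_a(u)=\sum_{i=1}^Ku_i^{-\gamma_a},\qquad \gamma_a=\frac1\alpha+a\Big(2+\frac1\alpha\Big),\quad a\ge0.$$
The density of $\nu_\mu$ on $J$ is $c_0S_0(u(t))$, where $c_0=(\alpha\tau)^{-1/\alpha}$. Since $\gamma_a+\gamma_b+2=\gamma_{a+b+1}$,
$$\nabla S_a\cdot\nabla S_b=\gamma_a\gamma_b\,S_{a+b+1}. \tag{4.3}$$
This identity drives both bounds. The covariations of the first $k$ sums reveal the first $2k$ sums and nothing more.

Write $S=(S_0,\dots,S_{K-1})$. Up to nonzero row and column factors, its Jacobian is the Vandermonde matrix of the numbers $u_i^{-2-1/\alpha}$. So $S$ is a local diffeomorphism wherever the $u_i$ are distinct.

Let $\mathbb W$ be the law under which $u:J\to\mathbb R^K$ has a standard normal initial jet and $du^{(m-1)}=dW$, for an independent $K$-dimensional Brownian motion $W$. Let $\partial u$ consist of the jets of $u$ at both ends of $J$, together with $\int_JS_0(u(t))\,dt$.

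**Lemma 4.1.** *Under $\Pi_0(\,\cdot\mid\mathcal E)$:*

*(i) the law of $u$ is absolutely continuous with respect to $\mathbb W$;*

*(ii) the conditional law of $\nu_\mu|_{J^c}$ given $u$ depends only on $\partial u$.*

The proof is in the Appendix. By (i), the $u_i(y)$ are almost surely distinct.

The joint law under $\Pi_\mu$ has the fixed density $d\Pi_\mu/d\Pi_0$ with respect to the joint law under $\Pi_0$. Events whose probabilities vanish under the latter therefore have vanishing probabilities under the former. In statements about estimators, we may thus take $\Pi_\mu=\Pi_0$.

## 5. The upper bound

Write $S_a(y)$ for $S_a(u(y))$ computed from $\mu_0$, with the value zero if $K_y(\mu_0)=0$.

**Proposition 5.1.** *For each $a\ge0$ there are statistics $\hat S_a$ such that $\hat S_a-S_a(y)=O_P(\epsilon_{a+1}(\bar h_n))$.*

We first simplify the experiment. With probability tending to one, we can extract from the data two independent samples of $\mathrm{Poisson}(n/3)$ sizes. We may also set to zero every error with $|\sigma_ne_i|>\bar h_n/4$, since such an error occurs with probability at most $2n\exp\{-(\log n)^2/32\}$. All our statistics will use only responses within $o(1)$ of $y$, and will vanish if there are none. This settles the case $K_y=0$.

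For $K\ge1$, Lemma 4.1(i) allows us to take $u\sim\mathbb W$ and to work on the event
$$G=\{u(J)\subset[\Lambda^{-1},\Lambda]^K\},$$
with $\Lambda$ fixed but arbitrary. Choose smooth, compactly supported $\varphi_a\ge0$ equal to $z^{-\gamma_a}$ near $[\Lambda^{-1},\Lambda]$, and put $s_a(t)=\sum_i\varphi_a(u_i(t))$. Itô's formula gives
$$ds_a^{(m-1)}=b_a\,dt+g_a\cdot dW,\qquad b_a,\,g_a=O_*(1),\qquad g_a(t)-g_a(r)=O_*(|t-r|^{1/2}). \tag{5.1}$$
In particular, $s_a(t+z)$ differs from its Taylor polynomial of degree $m-1$ at $t$ by $O_*(z^\rho)$. By (4.3), the quantity
$$c_{ab}(t)=s_{a+b+1}(t)-\frac{g_a(t)\cdot g_b(t)}{\gamma_a\gamma_b}$$
vanishes on $G$.

Given $u$, the points $\mu_0(\eta_i)\in J$ form two independent Poisson processes of intensity $nc_0s_0/3$, marked by their errors. We use this description to define the experiment off $G$ as well. Let $\mathcal F_t$ be generated by the initial jet, and by $u$ and the marked points up to level $t$. Then $W$ is an $(\mathcal F_t)$-Brownian motion.

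For a mesh $h\to0$, put $t_k=y+kh$ and $\zeta_k=h^{-1/2}(W_{t_{k+1}}-W_{t_k})$. A *reading of $s_a$ at mesh $h$* is a family of random variables
$$Z_k=s_a(t_k)+\xi_k+O_*(h^{1/2}), \tag{5.2}$$
where $\xi_k=O_*(1)$ is $\mathcal F_{t_{k+1}}$-measurable and
$$E(\xi_k\mid\mathcal F_{t_k})=0,\qquad E(\xi_k\zeta_k\mid\mathcal F_{t_k})=0. \tag{5.3}$$
We also require that, on $G$, each $Z_k$ equals a statistic of the responses in $[t_k,t_{k+1}]$ that does not depend on $K$, $J$ or $\Lambda$. Since $\rho\ge1/2$, such statistics with error $O_*(h^\rho)$ form a reading with $\xi_k=0$.

Fix a smooth $\chi\ge0$ supported in $[1/4,3/4]$, with $\int\chi=1$.

**Lemma 5.1.** *At mesh $h=\bar h_n$ there are readings of $s_0$ and $s_1$. The first has error $O_*(h^\rho)$.*

*Proof.* Let $t$ be a grid point. For bounded $\psi$ supported in $[1/4,3/4]$, compute from one of the two samples
$$A(\psi)=\frac3{c_0nh}\sum_i\psi\Big(\frac{Y_i-t}h\Big).$$
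Its mean given $u$ is $\int\tilde\psi(z)s_0(t+hz)\,dz$, where $\tilde\psi(z)=E\psi(z+\varepsilon/h)$ and $\varepsilon$ is a truncated error. The function $\tilde\psi$ is known and supported in $[0,1]$. The centered part of $A(\psi)$ is $O_*((nh)^{-1/2})$, which is $O_*(h^\rho)$ because $nh^q\ge1$.

The moments of $\tilde\psi$ are obtained from those of $\psi$ by a unit triangular matrix with bounded entries. We can therefore choose a uniformly bounded $\psi$ with $\int z^i\tilde\psi=1_{\{i=0\}}$ for $i<m$. Then $A(\psi)=s_0(t)+O_*(h^\rho)$.

Next, let $U$ and $U'$ be the values of $(-1)^mh^{-\rho}A(\chi^{(m)})$ in the two samples. Both are $O_*(1)$. By integration by parts and (5.1), their common mean given $u$ is
$$\bar U=h^{-1/2}\int\tilde\chi\Big(\frac{r-t}h\Big)ds_0^{(m-1)}(r)=M+O_*(h^{1/2}),$$
where
$$M=h^{-1/2}g_0(t)\cdot\int\tilde\chi\Big(\frac{r-t}h\Big)dW_r.$$
Hence
$$UU'=\|\tilde\chi\|_2^2|g_0(t)|^2+\{M^2-E(M^2\mid\mathcal F_t)\}+\{UU'-\bar U^2\}+O_*(h^{1/2}).$$
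The first term in braces is centered and even in the Brownian increments. The second is centered given $u$ and $\mathcal F_t$. Both therefore satisfy (5.3). Since $\|\tilde\chi\|_2\ge1$, the variables $UU'/(\gamma_0^2\|\tilde\chi\|_2^2)+c_{00}(t)$ form a reading of $s_1$. ∎

The next lemma is the step that we iterate. Using even grid points in one factor and odd grid points in the other removes the bias due to noise, without estimating its variance.

**Lemma 5.2.** *Suppose that readings of $s_a$ and $s_b$ at mesh $h$ are given, possibly with $a=b$. Let $R=\lceil h^{1/q-1}\rceil$ and $H=Rh$. Then at mesh $H$ there are*

*(i) a reading of $s_a$ with error $O_*(H^\rho)$;*

*(ii) a reading of $s_{a+b+1}$.*

*Proof.* We have $h\le H^q$, and so $R^{-1}\le H^{2\rho}\le H$. Consider a block $[t,t+H]$ of the coarser grid, and renumber its fine grid points as $t_0=t,\dots,t_{R-1}$.

(i) Choose weights $c_k=O(1/R)$ with $\sum_kc_k(k/R)^i=1_{\{i=0\}}$ for $i<m$. Taylor expansion and Burkholder's inequality give
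$$\sum_kc_kZ_k=s_a(t)+O_*(H^\rho+R^{-1/2}+h^{1/2})=s_a(t)+O_*(H^\rho).$$

(ii) Let $\nabla_2Z_k=Z_{k+2}-Z_k$ and $\chi_k=\chi(k/R)$. From the reading of $s_a$, form
$$U=H^{-1/2}(2h)^{1-m}\sum_{k\text{ even}}\chi_k\nabla_2^mZ_k=\sum_kw_kZ_k.$$
Define $U'=\sum_kw_k'Z_k'$ in the same way from the reading of $s_b$, using odd $k$. Then $w_kw_k'=0$. Summation by parts gives
$$|w_k|+|w_k'|\le CH^{-1/2}h^{1-m}R^{-m}=CR^{-1/2}h^{1/2}H^{-m}\le CR^{-1/2}.$$
The remainders in (5.2) therefore contribute $O_*(R^{1/2}h^{1/2})=O_*(H^{1/2})$ to $U$.

For the signal term, let $\mathsf b$ be the $m$-fold convolution of $1_{[0,1)}$. Then
$$\nabla_2^ms_a(t_k)=(2h)^{m-1}\int\mathsf b\Big(\frac{r-t_k}{2h}\Big)ds_a^{(m-1)}(r).$$
The integer translates of $\mathsf b$ sum to one. Thus $\sum_kw_ks_a(t_k)$ is the integral against $H^{-1/2}ds_a^{(m-1)}$ of a function that is supported in the block and equals $\chi_k+O(1/R)$ on $[t_k,t_{k+1})$. Freezing $g_a$ at $t$ and using (5.1), we obtain
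$$U=M+O_*(H^{1/2}),\qquad M=\sum_kD_k,\qquad D_k=R^{-1/2}\chi_k\,g_a(t)\cdot\zeta_k+w_k\xi_k.$$
Likewise $U'=M'+O_*(H^{1/2})$ with $M'=\sum_kD_k'$. The summands are martingale differences of size $O_*(R^{-1/2})$. Hence $M,M'=O_*(1)$ and $UU'=MM'+O_*(H^{1/2})$.

By (5.3) and $w_kw_k'=0$,
$$E(D_kD_k'\mid\mathcal F_{t_k})=R^{-1}\chi_k^2\,g_a(t)\cdot g_b(t),\qquad E(D_k\zeta_k\mid\mathcal F_{t_k})=R^{-1/2}\chi_kg_a(t), \tag{5.4}$$
and similarly for $D_k'\zeta_k$. Consequently $E(MM'\mid\mathcal F_t)=c_R\,g_a(t)\cdot g_b(t)$, where $c_R=R^{-1}\sum_k\chi_k^2\to\|\chi\|_2^2$.

It remains to restore the second condition in (5.3). Let $\zeta=R^{-1/2}\sum_k\zeta_k$, and expand $E(MM'\zeta\mid\mathcal F_t)$ as a triple sum. A term vanishes if its largest index occurs once. It also vanishes if that index occurs exactly twice, because the right sides of (5.4) are $\mathcal F_t$-measurable. Only $R$ diagonal terms remain, so
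$$E(MM'\zeta\mid\mathcal F_t)=O_*(R^{-1/2})=O_*(H^{1/2}).$$
The variable
$$MM'-E(MM'\mid\mathcal F_t)-E(MM'\zeta\mid\mathcal F_t)\cdot\zeta$$
satisfies (5.3) on the coarser grid. It follows that $UU'/(\gamma_a\gamma_bc_R)+c_{ab}(t)$ is a reading of $s_{a+b+1}$. ∎

*Proof of Proposition 5.1.* Let $h_1=\bar h_n$, and obtain $h_{i+1}\asymp h_i^{1/q}$ from $h_i$ as in Lemma 5.2. By Lemma 5.1 and induction, there are readings of all $s_a$ with $a<2^i$ at mesh $h_i$. Lemma 5.2(i) then estimates these $s_a(y)$ with error
$$O_*(h_{i+1}^\rho)=O_*\big(\bar h_n^{\rho/q^i}\big).$$
Take $i=\lceil\log_2(a+1)\rceil$ when $a\ge1$. The case $a=0$ is contained in Lemma 5.1. ∎

## 6. The lower bound

We will perturb the last sum $S_{K-1}$ while leaving the density almost unchanged. The Cholesky factor of the matrix in (4.3) makes this possible: its row $a$ involves no sum beyond $S_{2a+1}$. A perturbation of $S_{K-1}$ therefore needs $j$ steps to reach $S_0$, and we can damp it at each step.

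Let $L:\mathbb R^K\to\mathbb R^{K\times K}$ be bounded and Lipschitz, with bounded inverse. Index its rows and arguments by $0,\dots,K-1$, and suppose that
$$L_a(s)\text{ depends only on the coordinates }s_b\text{ with }b\le2a+1. \tag{6.1}$$
Let $s$ solve $ds^{(m-1)}=L(s)\,dW$ on $J$, with a standard normal initial jet. Denote its law by $\mathbb Q$.

**Lemma 6.1.** *Fix an integer $N\ge1$. For $0<\delta\le1$ and all small $\ell>0$, there is a process $\tilde s=s+\Delta$ on the same probability space with the following properties. The constant $C$ does not depend on $\delta$, $\ell$ or $\sigma$.*

*(a) $\Delta$ vanishes outside $[y-\ell,y+\ell]$, $\int\Delta_0=0$, and $E\|\Delta\|_2^2\le C\ell^q$.*

*(b) The law of $\tilde s$ is within $C\delta$ of $\mathbb Q$ in total variation.*

*(c) $E\|\Delta_0\|_2^2\le C\delta^2\ell^{q^{j+1}}$, and $E\|\phi_\sigma*\Delta_0\|_1\le C(\ell^{q^j}/\sigma)^N$ for all $\sigma>0$.*

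*(d) $E|\Delta_{K-1}(y)-\delta\ell^\rho|^2\le C\ell^{4\rho}$.*

*Proof.* Define the depth of coordinate $a$ by
$$d(a)=\min\{i\ge0:2^i(a+1)\ge K\}.$$
Then $d(0)=j$, only $a=K-1$ has depth zero, and
$$b\le2a+1\quad\text{implies}\quad d(b)\ge d(a)-1. \tag{6.2}$$

*Construction.* Choose a smooth function $\kappa$ on $[0,\infty)$ that equals $z^{m-1}/(m-1)!$ near zero, vanishes on $[1,\infty)$, and has vanishing moments of orders $0,\dots,N-1$. Choose a smooth $\omega_0$ supported in $[-1/2,1/2]$, with $\omega_0(0)=1$ and the same vanishing moments. Put
$$T=y+\ell,\qquad \omega(t)=\delta\ell^\rho\omega_0\Big(\frac{t-y}\ell\Big),\qquad \lambda_a(r)=\tfrac12\ell^{q^{d(a)}-1}(T-r).$$
For progressively measurable processes vanishing outside $[y-\ell,T)$, use the norm
$$\|v\|_*^2=E\int_{y-\ell}^T|v(t)|^2\frac{\ell\,dt}{T-t}\ \ge\ \tfrac12E\|v\|_2^2.$$
Writing $\lambda=\lambda_a(r)$, define
$$\mathcal I_av(t)=\int_{y-\ell}^{t\wedge T}\lambda^{m-1}\kappa\Big(\frac{t-r}\lambda\Big)v(r)\cdot dW_r,$$
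$$\mathcal D_av(t)=\int_{y-\ell}^{t\wedge T}\lambda^{-1}\kappa^{(m)}\Big(\frac{t-r}\lambda\Big)v(r)\cdot dW_r.$$
We have $\lambda\le\ell^{q^{d(a)}}$, and $T-t\ge(T-r)/2$ whenever $t\le r+\lambda$. The Itô isometry therefore gives
$$\|\mathcal I_av\|_*^2\le C\ell^{(q-1)q^{d(a)}}\|v\|_*^2,\qquad E\|\mathcal D_av\|_2^2\le C\ell^{-q^{d(a)}}\|v\|_*^2. \tag{6.3}$$

By Taylor's formula for $\kappa$ and the stochastic Fubini theorem, $\mathcal I_av$ has a $C^{m-1}$ version with
$$d(\mathcal I_av)^{(m-1)}=v\cdot dW+\mathcal D_av\,dt. \tag{6.4}$$
It vanishes for $t\ge T$, because $r+\lambda\le T$. Its integral is zero, because $\int\kappa=0$. In words, the drift $\mathcal D_av$ completely cancels the noise entering at time $r$ within a further time $\lambda_a(r)$.

For small $\ell$, (6.3) and the contraction principle give a solution of
$$\Delta_a=1_{\{a=K-1\}}\omega+\mathcal I_av_a,\qquad v_a=L_a(s+\Delta)-L_a(s).$$
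By (6.4), the process $\tilde s=s+\Delta$ satisfies
$$d\tilde s^{(m-1)}=L(\tilde s)\,dW+\theta\,dt,\qquad \theta_a=1_{\{a=K-1\}}\omega^{(m)}+\mathcal D_av_a.$$

*Size of the perturbation.* Let $X_i=\sum_{a:d(a)\ge i}\|\Delta_a\|_*^2$. By (6.1) and (6.2),
$$\|v_a\|_*^2\le CX_{\max\{d(a)-1,\,0\}}. \tag{6.5}$$
Since $\|\omega\|_*^2\le C\delta^2\ell^q$, the first bound in (6.3) yields
$$X_0\le C\delta^2\ell^q+C\ell^{q-1}X_0,\qquad X_i\le C\ell^{(q-1)q^i}X_{i-1}\quad(1\le i\le j).$$
By induction,
$$X_i\le C\delta^2\ell^{q^{i+1}},\qquad 0\le i\le j. \tag{6.6}$$
This proves (a) and the first part of (c).

For the second part, the $N$-fold primitives of $\kappa$ and $\omega_0$ are compactly supported. Thus $\Delta_0=F^{(N)}$ for a process $F$ supported in $[y-\ell,T]$. Each integration gains a factor at most $\ell^{q^j}$, so the Itô isometry gives $E\|F\|_2^2\le C\ell^{2Nq^j}$. Now use $\|\phi_\sigma*F^{(N)}\|_1\le C\sigma^{-N}\|F\|_1$.

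*Cost of the drift.* If $d(a)=i\ge1$, then (6.3), (6.5) and (6.6) give
$$E\|\mathcal D_av_a\|_2^2\le C\ell^{-q^i}X_{i-1}\le C\delta^2.$$
At depth zero the bound is $C\ell^{-1}X_0\le C\delta^2$. Also $\|\omega^{(m)}\|_2^2\le C\delta^2$.

The process $\tilde s$ solves the same Lipschitz equation as $s$, from the same initial jet, driven by $W+\int L(\tilde s)^{-1}\theta\,dt$. Apply (2.1) conditionally on the initial jet. Pinsker's inequality then gives (b).

*Separation.* Finally,
$$E|\mathcal I_{K-1}v_{K-1}(y)|^2\le C\ell^{2m-2}X_0\le C\ell^{4m-2}=C\ell^{4\rho},$$
which is (d). ∎

### 6.1. Proof of Theorem 4.1

*Reduction of (4.1) to the law $\mathbb Q$.* Cover the points of $(0,\infty)^K$ with distinct coordinates by countably many bounded open sets $\mathcal U$. Choose them so that $S$ is a diffeomorphism near the closure of $\mathcal U$, and $\mathcal B=S(\mathcal U)$ is a box with closure in $(0,\infty)^K$. It suffices to prove (4.1) on each event
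$$\mathcal E'=\mathcal E\cap\{u(J)\subset\mathcal U\}.$$

Factor the Jacobian of $S$ as $LO$, with $O$ orthogonal and $L$ lower triangular with positive diagonal. Regard $L$ as a function of $s=S(u)$. By (4.3), its leading $(a+1)\times(a+1)$ block is the Cholesky factor of a matrix involving only $S_1,\dots,S_{2a+1}$. Hence (6.1) holds on $\mathcal B$. Extend $L$ to $\mathbb R^K$ by coordinatewise projection onto the closed box. The extension satisfies all the conditions of Lemma 6.1.

Under $\mathbb W$, until $u$ leaves $\mathcal U$, the process $s=S(u)$ satisfies
$$ds^{(m-1)}=b\,dt+L(s)\,O\,dW,$$
where $b$ is continuous and adapted, and $\int O\,dW$ is a Brownian motion. Its initial jet has a density. By Girsanov's theorem, localized where $b$ is bounded, and Lemma 4.1(i), the law of $s$ on $\mathcal E'$ has a density $D$ with respect to $\mathbb Q$.

Let $\mathcal A=\{D>0\}$. After removing a null set, every $s\in\mathcal A$ stays in $\mathcal B$, and Lemma 4.1(ii) describes the data given $s$ as follows. Draw a measure $\nu^{\rm out}$ on $J^c$ from a kernel that depends only on the end jets of $s$ and on $\int s_0$. Then sample from the probability measure $\nu^{\rm out}+c_0s_01_J\,dt$ and add noise.

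Put $\ell=\underline h_n^{1/q^j}$, so that $\ell^\rho=\epsilon_K(\underline h_n)$. The value $s_{K-1}(y)$ is a locally Lipschitz function of $V_y$. It is thus enough to consider an estimator $\hat T$ of $s_{K-1}(y)$ and a tolerance $c_n\ell^\rho$ with $c_n\to0$. Define
$$\Psi_n(s,z)=P(|\hat T-z|\le c_n\ell^\rho\mid s),\qquad \pi_n=E_{\mathbb Q}\big[1_{\mathcal A}(s)\Psi_n(s,s_{K-1}(y))\big].$$
Since $D$ is fixed and integrable, we need only show that $\pi_n\to0$.

*Comparison of the coupled experiments.* Apply Lemma 6.1 with $N>1/\beta$. By (a), $\tilde s-s\to0$ in $L_2(J)$ in probability. Approximate $1_{\mathcal A}$ in $L_1(\mathbb Q)$ by $[0,1]$-valued functions that are continuous in the $L_2(J)$ metric. Together with (b), this gives
$$E|1_{\mathcal A}(s)-1_{\mathcal A}(\tilde s)|\le C\delta+o(1). \tag{6.7}$$

Suppose that both paths lie in $\mathcal A$. By (a), they share the kernel for $\nu^{\rm out}$. The densities $c_0s_0$ and $c_0\tilde s_0$ are bounded below on $J$. The total variation distance between the two data laws is therefore at most
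$$C\min\big\{\sqrt n\,\|\Delta_0\|_2,\ n\|\phi_{\sigma_n}*\Delta_0\|_1\big\}.$$
The first bound comes from the Hellinger distance between the noiseless samples, and the second is used only when $\sigma_n>0$.

If $\underline h_n=n^{-1/q}$, then $\ell^{q^{j+1}}=1/n$, and (c) bounds the mean of the first term by $C\delta$. Otherwise $\ell^{q^j}/\sigma_n=n^{-\beta}$, and (c) bounds the mean of the second by $Cn^{1-\beta N}=o(1)$. Using first (b), then (6.7), and then this comparison, we obtain
$$\pi_n\le E\big[1_{\mathcal A}(s)\Psi_n(s,\tilde s_{K-1}(y))\big]+C\delta+o(1). \tag{6.8}$$

Fix an integer $I$, and apply (6.8) with $\delta=i/I^2$ for $i=1,\dots,I$, always with the same $s$. By (d), with probability tending to one, the $I$ values of $\tilde s_{K-1}(y)$ are more than $2c_n\ell^\rho$ apart. The corresponding values of $\Psi_n$ then sum to at most one. Summing (6.8) gives
$$I\limsup_n\pi_n\le1+C.$$
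Since $I$ is arbitrary, (4.1) follows.

*An estimator attaining the upper bound.* The numbers $S_a(y)$, $a\ge0$, are the moments of the measure with masses $u_i(y)^{-1/\alpha}$ at the distinct points $u_i(y)^{-2-1/\alpha}$. They determine $K_y(\mu_0)$ and $V_y(\mu_0)$, so both are estimable by Proposition 5.1.

Let $\hat K$ and $\check u$ be consistent estimators of $K_y(\mu_0)$ and of the ordered vector $u(y)$. Among the solutions of $S_a(u)=\hat S_a$, $a<\hat K$, choose one nearest to $\check u$; keep $\check u$ if there is no such solution. On $\{K_y(\mu_0)=K\}$, the inverse function theorem and Proposition 5.1 show that the error is $O_P(\epsilon_K(\bar h_n))$. Transforming back to slopes gives an estimator $\hat V_n$ with the same rate.

*The posterior.* Let $\mu^*$ be a draw from $\Pi_n$. Jointly with the data, $\mu^*$ and $\mu_0$ have the same law. Hence $K_y(\mu^*)=\hat K=K_y(\mu_0)$ with probability tending to one. On $\{K_y(\mu_0)=K\}$, both slope vectors are within $O_P(\epsilon_K(\bar h_n))$ of $\hat V_n$. This proves the upper bound for the posterior. The lower bound is (4.1) applied to the randomized estimator $V_y(\mu^*)$. ∎

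## 7. Special cases

### 7.1. The usual Matérn priors

In the small noise regime, (4.2) gives the following rates.

| Prior | $K=1$ | $K=2$ | $K=3,4$ | $K=5,\dots,8$ |
|---|---|---|---|---|
| Matérn 3/2 | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-1/16}$ | $n^{-1/32}$ |
| Matérn 5/2 | $n^{-3/8}$ | $n^{-3/32}$ | $n^{-3/128}$ | $n^{-3/512}$ |

By Proposition 5.1, the sum (1.1) can be estimated at the rate in the first column, whatever $K$ is. The loss comes entirely from separating its terms. Greater smoothness improves the rate when $K=1$ but worsens it for every $K\ge2$.

### 7.2. The whole transfer function

Let $d_\infty$ be the supremum distance between transfer functions, minimized over the reflection $x\mapsto1-x$.

**Corollary 7.1.** *Suppose that $\Pi_\mu$ is equivalent to $\Pi_0$ and that Assumption 3.2 holds.*

*(i) For every $\gamma>0$ there is an event of positive prior probability on which $\Pi_n\{d_\infty(\mu,\mu_0)\le n^{-\gamma}\}\to0$ in probability.*

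*(ii) If $m\ge2$, then nevertheless $\Pi_n\{d_\infty(\mu,\mu_0)\le\varepsilon\}\to1$ in probability for every $\varepsilon>0$.*

The proof is in the Appendix.

## 8. Discussion

Leaving the transfer function free of shape constraints does not prevent the posterior from learning its branches. It does impose a large and exactly computable cost. Already with three branches, a posterior that describes the density well will remain diffuse about the latent structure at realistic sample sizes.

The theorem concerns functions drawn from the prior, which is unavoidable in view of non-identifiability. Its other restrictions come from the proof. Half-integer smoothness supplies the Markov property in Lemma 4.1, and the upper bound uses known values of $\tau$ and $\sigma_n$. We have not determined the exact rate for other Matérn indices, for the squared exponential kernel, or for fixed $\sigma>0$. The exact supremum-norm rate for a given maximal number of branches is also open. It would require an analysis near critical values, where the terms of (1.1) are unbounded.

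## Appendix

### A.1. Proof of Lemma 4.1

Under $\Pi_0$, the state $(\mu,\mu',\dots,\mu^{(m)})$ is a time-homogeneous strong Markov process, which we extend to $[0,\infty)$. Let $a_i$ and $b_i$ be the successive times at which $\mu$ enters and leaves $J$.

(i) Consider an increasing passage through $J$, and use $t=\mu(x)$ as time. Since $d/dt=(\mu')^{-1}d/dx$, the jet of $u_i$ is the image of $(\mu',\dots,\mu^{(m)})$ under a triangular diffeomorphism, and
$$\frac{\partial u_i^{(m-1)}}{\partial\mu^{(m)}}=\tau^{-1}(\mu')^{\alpha-m}=\tau^{-1}(\mu')^{1/2}.$$
By Itô's formula, the martingale part of $u_i^{(m-1)}$ has quadratic variation $\mu'\,dx=dt$. Thus
$$du_i^{(m-1)}=b\,dt+dW_i,$$
where $b$ is a smooth function of the jet on $\{u_i>0\}$.

Apply Girsanov's theorem up to exits from compact sets. Given the entry state, the law of a completed monotone passage is absolutely continuous with respect to the driftless law with the same initial jet. The same argument applies to a decreasing passage, with $t$ running downwards.

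We next show that the entry jet has an absolutely continuous law given the preceding passages. Start the process from any state, and fix $\varepsilon>0$ and a Lebesgue null set $\mathcal N\subset\mathbb R^m$. Consider the event that some $x\in[\varepsilon,1]$ satisfies
$$\mu(x)=z,\qquad \mu'(x)\ne0,\qquad (\mu',\dots,\mu^{(m)})(x)\in\mathcal N.$$
By the area formula, the expected number of such points, integrated over $z$, is
$$E\int_\varepsilon^1|\mu'|\,1_{\mathcal N}(\mu',\dots,\mu^{(m)})\,dx=0.$$
So the event is null for almost every $z$. A Cameron–Martin shift that vanishes near zero and is constant on $[\varepsilon,1]$ shows that it is null for every $z$. Letting $\varepsilon\downarrow0$ and taking $z$ to be an endpoint of $J$ proves the claim.

Finally, the driftless law with a Lebesgue-distributed initial jet is equivalent to the one with a normal initial jet. It is also invariant under reversal of $J$, since it is obtained by adding a Lebesgue-distributed polynomial of degree less than $m$ to any $m$-fold primitive of white noise. The direction of a passage therefore does not affect absolute continuity. Conditioning successively on the $K$ passages proves (i).

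(ii) Let $O_0,\dots,O_K$ be the arcs of $\mu$ outside $J$, each translated to start at time zero. Let $v_i$ and $w_i$ be the states at $a_i$ and $b_i$. First restrict to the event that the path starts on the chosen side and its first $K$ passages are completed with $\mu'\neq0$.

By the strong Markov property, given all the $v_i,w_i$ and $O_0,\dots,O_{K-1}$, the passages are independent, and the law of the $i$th depends only on $(v_i,w_i)$. Hence the conditional law of $(O_0,\dots,O_{K-1})$ given $u$ depends only on the end jets of $u$.

The remaining requirement in $\mathcal E$ is that $b_K<1$ and that the path does not return to $J$ by time one. The joint law of this event and $O_K$, given the past at $b_K$, depends only on $w_K$ and $b_K$. Now $b_K$ is the total duration of $O_0,\dots,O_{K-1}$ plus $c_0\int_JS_0(u)$.

Therefore the conditional law of $(O_0,\dots,O_K)$, given $u$ and $\mathcal E$, depends only on $\partial u$. These arcs determine $\nu_\mu|_{J^c}$. ∎

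### A.2. Proof of Corollary 7.1

(i) Both $\mu_0$ and a posterior draw $\mu^*$ have $C^{4/3}$ norms that are bounded in probability. Suppose that $d_\infty(\mu^*,\mu_0)\le n^{-\gamma}$. After a possible reflection, interpolation bounds the supremum distance between their derivatives by $O_P(n^{-\gamma/4})$. Since $y$ is a regular value of $\mu_0$ and not an endpoint value, it follows that
$$|V_y(\mu^*)-V_y(\mu_0)|=O_P(n^{-\gamma/4}).$$
Choose $K$ with $\rho/q^{j+1}<\gamma/4$. By (4.1), such accuracy has vanishing probability on $\{K_y(\mu_0)=K\}$. This event contains a nonempty $C^1$-open set, so it has positive prior probability.

(ii) Almost surely, $\mu'$ and $\mu''$ have no common zero, and $\Gamma_\mu=(\mu,\mu'^2,\mu'')$ is injective on $[0,1]$. To see this, consider the fields
$$(\mu'(x),\mu''(x)),\qquad \big(\mu(x)-\mu(z),\ \mu'(x)\pm\mu'(z),\ \mu''(x)-\mu''(z)\big),$$
the second away from the diagonal. Under $\Pi_0$ they have locally bounded densities. Their last components are $1/3$-Hölder and their other components are Lipschitz. On an event where these norms are bounded, a cell of side $\varepsilon$ contains a zero with probability $O(\varepsilon^{4/3})$ and $O(\varepsilon^{7/3})$, respectively. A union bound proves the assertion.

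Suppose that two such functions $\mu,\tilde\mu$ have the same $V_y$ for all rational $y$. Taking closures, their planar curves $(\mu,\mu'^2)$ have the same image.

Let $\tilde\mu'(\tilde x)\ne0$, and take $\tilde x_k\to\tilde x$ with $\tilde x_k\ne\tilde x$. Choose points $x_k$ giving the same points of the planar curve for $\mu$, and pass to a subsequence with $x_k\to x$. The difference quotients of the second coordinate with respect to the first converge to both $2\tilde\mu''(\tilde x)$ and $2\mu''(x)$. Thus $\Gamma_{\tilde\mu}(\tilde x)=\Gamma_\mu(x)$.

By continuity and symmetry, $\Gamma_\mu$ and $\Gamma_{\tilde\mu}$ have the same image. The homeomorphism $T=\Gamma_\mu^{-1}\circ\Gamma_{\tilde\mu}$ satisfies $\tilde\mu=\mu\circ T$, and $|T'|=1$ outside the finite set of critical points. Hence $T$ is the identity or the reflection.

By the Lusin–Souslin theorem, the reflection class of $\mu_0$ is almost surely a Borel function of $(V_y(\mu_0))_{y\in\mathbb Q}$. It is therefore estimable. The argument at the end of Section 6.1 gives posterior consistency. ∎
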